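# PARAMETRIC UNIVERSALITY AT THE HARD EDGE OF THE TRANSMISSION SPECTRUM OF ISOTROPIC METALLIC WIRES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the largest transmission eigenvalues of a disordered wire move under an external perturbation. The wire is the isotropic white-noise model behind the DMPK equation, with $N$ channels and a length of $s$ mean free paths, where $s$ is bounded below and $N/s\to\infty$. The perturbation is any deterministic one that does not backscatter, respects the symmetry class, and is uniformly bounded on the scale at which levels move by one spacing. For $\beta=1,2,4$ we prove that the joint law of these eigenvalues, at any finite number of parameter values, converges to the hard-edge limit of a Gaussian matrix pencil. The perturbation enters through one explicit number. For $\beta=2$ this establishes for the wire the two-point function that Macêdo obtained from a Brownian motion ansatz, and determines its friction coefficient.

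PACS numbers: 72.10.Bg, 73.23.-b, 05.40.-a

&nbsp;

The spectra of complex quantum systems are universal both in their statistics at fixed external parameters and in their response when a parameter is changed. For the energy levels of a metallic grain the second kind of universality was found by Szafer, Simons and Altshuler [1]. Their two-point function was soon recognized as that of Dyson's Brownian motion [2].

For an open conductor the relevant spectrum consists of the transmission eigenvalues $T_j$, and it has a hard edge at $T=1$. Macêdo [3] predicted that this edge carries its own universal parametric correlations, given by what is now called the extended Bessel kernel. His derivation makes two assumptions. The eigenvalues are taken to follow a Laguerre ensemble, and the perturbation is taken to act on them as a Brownian motion with a phenomenological friction coefficient.

The first assumption is well understood in the unitary class. The eigenvalues of a wire obey the Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [4], which Beenakker and Rejaei solved for $\beta=2$ [5]. From this solution Wang and Wolfs [6] recently proved Bessel statistics throughout the metallic regime.

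The second assumption is of a different nature. The DMPK equation says nothing about one sample at two values of a parameter, and a change of energy or magnetic field introduces no new randomness. Later Brownian models of transport [7] also postulate the parametric motion. The closest rigorous results known to us concern Wigner matrices. They give asymptotic independence of gaps at well separated parameter values, and Gaussian matrix elements in the eigenbasis [8].

In this paper we derive the parametric law from the wave equation of the wire, with neither assumption. The result covers the three symmetry classes and correlations of all orders, and the conductance may diverge arbitrarily slowly.

We begin with the model. For $\beta=2$ let $\mathsf V_n$ be the space of complex $n\times n$ matrices. For $\beta=1,4$ let it be the subspace $X=X^\#$, where $X^\#$ is the transpose ($\beta=1$) or the quaternion dual ($\beta=4$, $n$ even). Kramers pairs are always counted twice. Let $\mathsf U_n$ be the group of maps $X\mapsto UXU'$ with $U,U'$ unitary, and $U'=U^\#$ if $\beta\ne2$. Put $\varkappa=1,0,-1$ for $\beta=1,2,4$. A standard Gaussian $G\in\mathsf V_n$ has density proportional to $\exp(-\operatorname{tr}G^*G/(1+|\varkappa|))$.

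Let $B_t$ be the Brownian motion in $\mathsf V_N$ with $B_t\sim\sqrt{t/N}\,G$. The transfer matrix at parameter $v\in\mathbb R$ solves the Stratonovich equation

$$dM=(\circ\,dW+ivA_t\,dt)M,\qquad M_0=1,\qquad W=\begin{pmatrix}0&B^*\\B&0\end{pmatrix},\qquad 0\le t\le s.\tag1$$

The same disorder $B$ is used for all $v$. The reflection matrix is $r=M_{21}M_{11}^{-1}\in\mathsf V_N$, and $T_1\ge T_2\ge\dots$ are the eigenvalues of $1-r^*r$. For each $v$ they obey the DMPK equation.

The perturbation $A_t=\operatorname{diag}(A_t^+,A_t^-)$ is deterministic, measurable and Hermitian, with $A^-=-(A^+)^\#$ if $\beta\ne2$. This is the form taken by a shift of the Fermi energy, by a slowly varying gate potential and, for $\beta=2$, by a change of vector potential. Multiples of the identity do not affect $r$. We therefore write $A_t=\phi_t\Lambda+A_t^\circ$, where $\Lambda=\operatorname{diag}(1,-1)$ and both blocks of $A^\circ$ are traceless. Both $s$ and $A$ may depend on $N$. We call $A$ admissible if, for a fixed $C_0$,

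$$|\phi_t|\le C_0(Ns^3)^{-1/2},\qquad \|A_t^\circ\|\le C_0(Ns)^{-1/2}.\tag2$$

Define $\mu\in(0,\pi/2s)$, the edge density $\rho$ and the rescaled levels by

$$\mu=\cot\mu s,\qquad \rho=2N\mu/\pi,\qquad x_j(v)=\rho\sqrt{1-T_j(v)}.\tag3$$

The strength of the perturbation is measured by

$$\sigma^2[A]=\iint_{0<u<t<s}\left\{\frac{Nh(u)h(s-t)}{s+\sin^2\mu s}\,\phi_u\phi_t+\frac{e^{u-t}\sin2\mu u\,\sin2\mu(s-t)}{2\sin^2\mu s}\operatorname{tr}A_u^\circ A_t^\circ\right\}du\,dt,\tag4$$

$$h(t)=\sin2\mu t+2t\,\frac{\cos\mu(s-2t)}{\sin\mu s}.\tag5$$

Our main result is the following.

**Theorem.** *Let $\beta\in\{1,2,4\}$, and let $G,G'$ be independent standard Gaussians in $\mathsf V_n$. As $n\to\infty$, the increasingly ordered singular values of*

$$\tfrac2\pi\left(\sqrt n\,G+vG'\right)\tag6$$

*converge in finite-dimensional distributions to a process $\mathbf x_j(v)$, $j\ge1$, $v\in\mathbb R$. Suppose that $\inf s>0$, that $g=N/s\to\infty$, that $A$ is admissible, and that $\sigma^2[A]\to\sigma^2$. Then $(x_j(v))_{j,v}$ converges in finite-dimensional distributions to $(\mathbf x_j(\sigma v))_{j,v}$.*

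**Corollary.** *Let in addition $\beta=2$ and $\sigma(v-v')\ne0$. For continuous compactly supported $f,f'$, the covariance of $\sum_jf(x_j(v))$ and $\sum_jf'(x_j(v'))$ converges to $\iint f(x)f'(x')S(x,x')\,dx\,dx'$, where*

$$S=\pi^4\!\int_0^1\!dy\!\int_1^\infty\!dy'\,yy'xx'J_0(\pi xy)J_0(\pi x'y)J_0(\pi xy')J_0(\pi x'y')\,e^{\sigma^2(v-v')^2(y^2-y'^2)}.\tag7$$

This is Eq. (4) of Ref. 3. The friction coefficient $\gamma$ of that paper is fixed by $\delta u^2/\gamma=2\sigma^2[A]/\pi^2\rho^2$, where $A$ is the perturbation produced by the parameter change $\delta u$. For $s\gg1$, an energy shift $A=E\Lambda$ gives $\sigma^2\simeq Ns^3E^2/\pi^2$, and hence $\gamma\simeq\pi^4N/2s^5$. A constant $A^\circ$ gives $\sigma^2\simeq(s/4)\operatorname{tr}(A^\circ)^2$. These two cases explain the scales in (2). The condition $g\to\infty$ cannot be dropped, since for $s$ proportional to $N$ even the static limit is different [6].

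The proof has three parts. We represent each reflection matrix by its graph, and show that adding disorder almost preserves a Hilbert–Schmidt distance between graphs, down to the level spacing. This allows us to close all but finitely many channels, after which an entropy bound gives a local unitary invariance. Invariance and the value of the distance then force the limit to be (6).

Several tools are borrowed. The hydrodynamic form of the DMPK equation and the matrix $Q$ used below have their origin in Ref. 9. Estimates for one or two resolvents along characteristics were developed in Ref. 10. Describing small singular values through corners of the inverse is an idea of Tao and Vu [11], and the step from invariance to Gaussian entries follows Ref. 12.

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $[Y]_n$ for the upper left $n\times n$ corner of $Y$. Corner sizes are even, and "dyadic" means a power of two. The symbol $d\mathcal M$ stands for a martingale differential, which may change from line to line.

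Equation (1) has two symmetries. First, the substitution $M=U_tM'$ with $\dot U=ivAU$ removes the perturbation and rotates the noise. Hence at fixed $v$ the law of the singular value process of $r_t$ does not depend on $A$, and the law of $r_t$ is $\mathsf U_N$-invariant. Second, $M_s^{-1}$ is the transfer matrix of the reversed wire, with perturbation $-A_{s-t}$, and it has the same $T_j$.

We also use classical facts about the singular values $\tilde x_j$ of $\frac2\pi\sqrt n\,G$ [13]. They converge in law to a sequence $\mathbf x_j>0$ with no degeneracy other than that of Kramers. The number of them below $y$ has mean and variance $O(1+y)$, uniformly in $n$, and its limiting mean is $y+o(y)$. For $\beta=2$ this follows from the determinantal structure, and the superposition and decimation identities transfer it to $\beta=1,4$. Consequently

$$\mathbf x_j/j\to1\ \text{ a.s.},\qquad \max_j\,(j/\tilde x_j)\ \text{ is tight}.\tag8$$

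Our first step is to control the density of levels. For $0<\theta<\pi$ put

$$m(t,\theta)=\frac1N\sum_jm_j,\qquad m_j=\frac{\sin\theta}{2/T_j-1-\cos\theta}.\tag9$$

A characteristic is a line

$$\theta_t=2\operatorname{arccot}\bar m-2\bar mt,\qquad \bar m>0.\tag{10}$$

These lines define a function $\bar m(t,\theta)$ with $\partial_\theta\bar m=-1/(2w_t)$, where $w_t=t+(1+\bar m^2)^{-1}$. We only use lines with $0<\theta_s\le\pi/2$. On them $\bar m\asymp1/s$, and $\theta_t$ stays away from $\pi$ when $t\ge\epsilon s$. Set $k_t=\rho\theta_t/2$ and $d\omega=-d\log\theta_t$, so that $\int_0^sk_t^{-c}d\omega\le k_s^{-c}/c$ for $c>0$.

**Lemma 1.** *Fix a characteristic with $k_0\le k_s\le\rho/2$, where $k_0$ is a large constant. For every $p$, with probability at least $1-C_pk_s^{-p}$,*

$$|m-\bar m|\le\bar m\,k_t^{-1/2},\qquad 0\le t\le s,\tag{11}$$

*on this line and on all lines whose $k_s$ is larger by an integer. On this event the first line also satisfies*

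$$\theta\,|\partial_\theta m-\partial_\theta\bar m|\le C_\epsilon\bar m\,k_t^{-1/4},\qquad t\ge\epsilon s.\tag{12}$$

*Moreover, every moment of the number of $x_j$ in a bounded interval is bounded in $N$.*

*Proof.* At fixed $\theta$ the DMPK equation gives

$$dm=\Big(2m\,\partial_\theta m+\varkappa N^{-2}\sum_j\partial_\theta m_j^2\Big)dt+d\mathcal M.$$

We have $0\le m_j\le\cot(\theta/2)$ and $\partial_\theta m_j=m_j\cot\theta-m_j^2$. The variables $\operatorname{arcosh}T_j^{-1/2}$ have diffusion constants $O(1/N)$, and the derivative of $m_j$ in this variable is $O(m_j/\theta)$. So the second drift term is $O(m/N\theta^2)$, and $d\langle\mathcal M\rangle\le Cm\,dt/N^2\theta^3$.

On each line put $Y=k_t^{1/2}(m/\bar m-1)$, which starts at zero. Stop when $|Y|=1$ on one of the lines. Until then

$$dY=\Big(\frac{\theta\,\partial_\theta m}{\bar m}-\frac12\Big)Y\,d\omega+O(k_t^{-1/2})\,d\omega+d\mathcal M,\qquad d\langle\mathcal M\rangle\le Ck_t^{-1}d\omega.$$

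The lines are never more than $2/\rho$ apart. Away from $\theta=\pi$ we have $\theta|\partial_\theta m|+\theta^2|\partial_\theta^2m|\le Cm$, and the same bound holds for $\bar m$. A difference quotient with a line at distance of order $\theta k_t^{-1/4}$ above therefore gives (12). It gives the same bound on every line wherever $\theta\le\theta_*$, a small constant.

Since $\partial_\theta\bar m<0$, the coefficient of $Y$ is then nonpositive for $\theta\le\theta_*$. For $\theta>\theta_*$ it is at most $2$, because $\partial_\theta m\le m\cot\theta$, and this range has bounded $\omega$-length. Itô's formula gives $\mathbb EY^{2p}\le C_pk_s^{-p}$ at the stopping time. Summing over the lines proves (11).

On the line with $\theta_s=\pi/2$ we have $\partial_\theta m\le0$. Gronwall's inequality, without stopping, then bounds all moments of $m/\bar m$ there. The number of levels in a bounded interval is at most $2Nm(s,\pi/2)$, and it is at most $Ck_s$ on the event (11). Letting $k_s$ range up to $\rho/2$ gives the last assertion. ∎

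We say that a characteristic has *scale* $k$ if $\rho\tan(\theta_s/2)=k$, and we denote its event in Lemma 1 by $\Omega_k$. At $t=s$,

$$\frac{Nm}\rho=\sum_j\frac{k(1-x_j^2/\rho^2)}{k^2+x_j^2},$$

while $N\bar m/\rho\to\pi/2$ for fixed $k$. Apply (11) and the continuity theorem for Stieltjes transforms to the points $x_j/k$. We find that for every $\eta>0$ there is a $j_0$ such that, for every fixed $n$ and all large $N$, with probability at least $1-\eta$,

$$|x_j/j-1|\le\eta,\qquad \sum_{i>j}\frac{1-x_i^2/\rho^2}{x_i^2}\le\frac Cj,\qquad j_0\le j\le n.\tag{13}$$

We turn to the comparison of two solutions. Along a characteristic let $Q=2P-1$, where $P$ is the orthogonal projection on the graph $\{(\tan(\theta/2)f,\,rf):f\in\mathbb C^N\}$. We call $Q$ the reflection in this graph. Write $\langle Y\rangle=\operatorname{tr}Y/2N$ and

$$a=1/\sin\theta,\qquad b=\cot\theta,\qquad H=aQ+b\Lambda,\qquad q=\langle\Lambda Q\rangle=m\sin\theta-\cos\theta.$$

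Let $\bar q=\bar m\sin\theta-\cos\theta$, $e=q-\bar q$ and $\Gamma=1+2b\bar m$. The singular value decomposition gives

$$\langle H^2\rangle=1+2bm,\qquad \langle(\Lambda H)^2\rangle=-1-2\partial_\theta m.$$

The Itô rule is

$$dW\,Y\,dW=\big(\langle Y\rangle-\langle\Lambda Y\rangle\Lambda\big)dt+\frac{\varkappa}{2N}\big(Y^\flat+\Lambda Y^\flat\Lambda\big)dt,\qquad Y^\flat=\begin{pmatrix}Y_{22}^\#&Y_{12}^\#\\Y_{21}^\#&Y_{11}^\#\end{pmatrix}.\tag{14}$$

For the moment we omit the terms containing $\varkappa$. The graph is moved by the generator $a\circ dW+b\circ dW\Lambda+(iA-a\bar m\Lambda)dt$, where $v$ has been absorbed in $A$. A Hermitian generator $X$ changes $Q$ by $X-QXQ$, and an anti-Hermitian one changes it by $[X,Q]$. Converting to Itô form gives

$$dQ=[dW\,H,Q]-\big\{\Gamma Q+(2ab+(a^2+b^2)\bar q)\Lambda+eH\Lambda H-i[A,Q]\big\}dt.\tag{15}$$

Consider two solutions with the same noise and with perturbations $A_1,A_2$. Put $z=\langle Q_1Q_2\rangle$ and $\chi=\langle\Lambda Q_1Q_2\rangle$. Since $[dW\,H_2,Q_2]=[Q_2,H_2\,dW]$, Eq. (14) gives

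$$dQ_1dQ_2=\big\{c_0+c_1Q_1\Lambda+c_2\Lambda Q_2+\Gamma'Q_1Q_2-\chi H_1\Lambda H_2\big\}dt,$$

where

$$c_0=a^2+b^2z+ab(q_1+q_2),\qquad \Gamma'=a^2z+b^2+ab(q_1+q_2),\qquad c_1=a^2q_1+b^2q_2+ab(1+z),$$

and $c_2$ is $c_1$ with the indices exchanged.

Until the end of the proof of Lemma 2 we write $A=A_1-A_2=\phi\Lambda+A^\circ$. Define

$$\Delta=Q_1-Q_2,\qquad \mathcal C=[Q_1,Q_2],\qquad D=\operatorname{tr}\Delta^2,\qquad \zeta=\operatorname{tr}\Lambda(\Delta+\mathcal C/2).$$

Using $Q_1Q_2Q_1=2Q_1-Q_2-Q_1\Delta^2$, one finds that the drift of $D$ is

$$\frac{a^2}N\Big(|\zeta|^2+\frac{(\operatorname{tr}\Lambda\Delta^2)^2-D^2}4\Big)-2a^2\sum_{l=1,2}e_l\operatorname{tr}\Lambda Q_l\Delta^2-2i\operatorname{tr}A\mathcal C.\tag{16}$$

The matrix $[H\Lambda H,Q]=-[\Lambda,Q]$ is block off-diagonal. Up to such terms, the drift of $\mathcal C$ is

$$(\Gamma'-2\Gamma)\mathcal C-\chi H_1\Lambda H_2+\bar\chi H_2\Lambda H_1+\sum_{l=1,2}e_l[H_l\Lambda H_l,\Delta]+i[A_2,\mathcal C]+i[[A,Q_1],Q_2].\tag{17}$$

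The martingale part of $\Delta$ is $-\Delta\,dW\,H_1-H_2\,dW\,\Delta$.

We now restore $\varkappa$. The map $\flat$ reverses products, and $\Lambda^\flat=-\Lambda$, $Q^\flat=-\Lambda Q\Lambda$. Also $\mathcal C=[\Delta,Q_2]$. So the omitted drifts of $\Delta$ and $\mathcal C$ are $a^2/N$ times bounded combinations of words in $Q_1,Q_2,\Lambda$, each containing a factor $\Delta$. The omitted drift of $D$ is $O(a^2D/N)$.

Let $s'$ be the time at which the characteristic would reach $\theta=0$. The almost conserved quantity is

$$L=D+\lambda_t|\zeta|^2,\qquad \lambda_t=\frac{a^2w_t(s'-t)}{Nw_{s'}}.\tag{18}$$

For $t\ge\epsilon s$ we have $\lambda_t\asymp1/k_t$. At time $s$ the eigenvalues of the upper left block of $Q$ are $(k^2-x_j^2)/(k^2+x_j^2)$. Thus at a fixed scale $k$, smallness of $L_s$ implies that the two solutions have nearly the same low levels.

**Lemma 2.** *Fix a large scale $k$ and $0<\epsilon<1/2$. Let $A_1,A_2$ be admissible, let $r_1$ start from $0$ at time $0$, and let $\Omega_k$ refer to $r_1$. The following bounds hold with $C$ independent of $k$ and $\epsilon$.*

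*(a) Suppose that $A_1=A_2=0$ on $[t_0,s]$, with $t_0\ge s/2$. Let $r_2$ start at $t_0$ from any contraction in $\mathsf V_N$, chosen without reference to the later noise. Then*
$$\mathbb E[L_s\wedge1;\Omega_k]\le C\,\mathbb E[L_{t_0}\wedge1].$$

*(b) If $r_2$ starts from $0$ at time $0$ and $A_1=A_2$ on $[0,(1-\epsilon)s]$, then*
$$\limsup_N\mathbb E[L_s\wedge1;\Omega_k]\le C\epsilon.$$

*(c) Suppose that $r_2$ starts from $0$ at time $0$, that $A_1,A_2$ vanish outside $[\epsilon s,(1-\epsilon)s]$, and that $\sigma^2[A_1-A_2]\to\sigma_{12}^2$. Then for $k\ge k_0(\epsilon)$,*
$$\limsup_N\mathbb E\big[(|D_s-8\sigma_{12}^2|+|L_s-8\sigma_{12}^2|)\wedge1;\Omega_k\big]\le C\sigma_{12}^2k^{-1/4}.$$

*Proof.* We start at time $t_0$, $(1-\epsilon)s$ or $\epsilon s$, respectively. Let $\tau\le s$ be the first later time at which $L\ge\sqrt k$, or at which (11) or (12) fails for $r_1$ on the characteristic. All estimates are made before $\tau$. Constants depend on $\epsilon$ only at times before $s/2$. A term is called negligible if the integral of its modulus up to $\tau$ tends to zero in mean, for fixed $k$ and $\epsilon$.

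We first show that, for every word $\mathcal W$ of bounded length in $Q_1,Q_2,\Lambda$,

$$|\operatorname{tr}\mathcal W\Delta|\le C(\sqrt{k_tL}+L).\tag{19}$$

Replacing $Q_2$ by $Q_1$ in $\mathcal W$ costs $O(D)$. The word is then a combination of $1,Q_1,\Lambda,\Lambda Q_1$, with coefficients that are polynomials in the central element $\frac12\{Q_1,\Lambda\}$. This element has eigenvalues $m_j\sin\theta-\cos\theta$, with $0\le m_j\sin\theta\le2$. By (11) it differs from $-\cos\theta$ by $O(\sqrt{k_t})$ in Hilbert–Schmidt norm, so replacing it by this scalar costs $O(\sqrt{k_tD})$. The four remaining traces are $0$, $D/2$, $\operatorname{Re}\zeta$ and $-i\operatorname{Im}\zeta+O(D)$. This proves (19).

Before $\tau$ we have $|\zeta|\le Ck_t^{3/4}$, and $e_1-e_2=\operatorname{Re}\zeta/2N$. Since $a^2dt/N\asymp d\omega/k_t$, it follows that

$$\Big\{a^2\Big(|e_1|+|e_2|+|\chi|+\frac{1+D}N\Big)+|\Gamma'-\Gamma|\Big\}dt\le Ck_t^{-1/4}d\omega.\tag{20}$$

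The brackets of $D$ and $\zeta$ are at most $CD^2d\omega/k_t$ and $CD\,d\omega/k_t$.

In (b) and (c) each $r_l$ has an invariant law. Let $F,F'$ be deterministic block-diagonal matrices with traceless blocks. Integration over the unitary group [14] gives, in mean square,

$$|\operatorname{tr}FQ_l|+|\operatorname{tr}FQ_l\Lambda Q_l|=O(\|F\|),\qquad \operatorname{tr}FQ_lF'Q_l=q_l^2\operatorname{tr}FF'+O(\|F\|\|F'\|).$$

Now take the trace of (15) and (17) against $\Lambda$. By (19) and (20), both parts of $\zeta$ grow at the rate $-\Gamma-\langle(\Lambda H_1)^2\rangle=-2b\bar m+2\partial_\theta m$, up to an error $O(k_t^{1/4}\sqrt L)\,d\omega$. The perturbation adds

$$\frac i2\sum_{l=1,2}\operatorname{tr}A(\Lambda-Q_l\Lambda Q_l)+O(\|A\|D).$$

Let $h$ be given by (5) with $(\bar m,s')$ in place of $(\mu,s)$. Then

$$\operatorname{tr}\big(1-(\Lambda Q)^2\big)=4N\sin^2\theta\,(1+bm+\partial_\theta m),\qquad 2w(\sin\theta+\bar m\cos\theta)-\sin\theta=h.$$

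With (11) and (12) we obtain

$$d\zeta=\Big\{\zeta\,\frac d{dt}\log\frac{\sin\theta}w+2iN\phi\,\frac{h\sin\theta}w+\mathcal R\Big\}dt+O(k_t^{1/4}\sqrt L)\,d\omega+d\mathcal M.\tag{21}$$

The mean modulus of $\mathcal R$ is at most $Cs|\phi|k_t^{3/4}+C\sqrt k\,\|A\|$. By (2), the time integral of $k_t^{-1/2}|\mathcal R|$ has mean $O(g^{-1/4})$, so this quantity is negligible.

The weight in (18) satisfies $\dot\lambda+2\lambda\frac d{dt}\log(\sin\theta/w)=-a^2/N$. The term $a^2|\zeta|^2/N$ of (16) therefore cancels in $L$. Moreover $a^2dt/N\ge\lambda\,d\omega$. Wherever the perturbations vanish we thus have

$$dL=O(k_t^{-1/4}L)\,d\omega+d\mathcal M,\qquad d(\lambda|\zeta|^2)\le\big(-\lambda|\zeta|^2+Ck_t^{-1/4}L\big)d\omega+d\mathcal M.\tag{22}$$

The bracket of $L$ is at most $CL^2d\omega/k_t$. Gronwall's inequality bounds the conditional mean of $L_\tau$ by $CL_{t_0}$. On $\Omega_k$ we have $L_s\wedge1\le L_\tau$, which proves (a).

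To treat $A^\circ$, introduce

$$F_t=\int_t^se^{t-u}\,\frac{\sin\theta_u}{\sin\theta_t}\,A_u^\circ\,du,\qquad I=-2i\operatorname{tr}F\mathcal C.$$

Then $\dot F=\Gamma F-A^\circ$, $\|F\|\le C(Ns)^{-1/2}$ and $|I|\le L/2+C\|F\|_2^2$. By (17), the drift of $I$ is

$$2i\operatorname{tr}A^\circ\mathcal C+4\operatorname{tr}F(A-Q_1AQ_1),$$

with three kinds of error.

- Terms with a coefficient covered by (20) and a factor $\Delta$ contribute $O(k_t^{-1/4}\|F\|_2\sqrt D)\,d\omega$.
- The term $(\chi-\bar\chi)\operatorname{tr}FH_1\Lambda H_1$ is negligible, by (20) and the group integrals.
- The remaining terms are $O(\|F\|_2(\|A_1\|+\|A_2\|)\sqrt D)$. They integrate to $O(N^{-1/2})$.

The bracket of $I$ is at most $C\|F\|^2D\,d\omega/k_t$. Add $I$ to $L$, use the group integrals again, and use the identity $\sin\theta+(s'-t)h(t)/w_{s'}=w_th(s'-t)/w_{s'}$. Up to negligible terms,

$$d(L+I)=\Big\{\frac{4\phi\,w_t\,h(s'-t)}{w_{s'}\sin\theta}\operatorname{Im}\zeta+4(1-\bar q^2)\operatorname{tr}FA^\circ\Big\}dt+O\big(k_t^{-1/4}(L+\|F\|_2^2)\big)d\omega+d\mathcal M.\tag{23}$$

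By (2) the braces are $O((1+L)/s)$. In case (b) the time interval has length $\epsilon s$, and $\|F\|_2^2\le C\min(1,\epsilon s)^2/s\le C\epsilon$. Gronwall's inequality proves (b).

In case (c), $k_t\asymp g$ up to $t_1=(1-\epsilon)s$. On this interval all errors and martingales in (23) tend to zero uniformly in probability. Likewise (21) gives

$$\frac{w_t\zeta_t}{\sin\theta_t}=2iN\int_0^t\phi h\,du+o(s\sqrt g).$$

So $L$ stays below a constant $C_\epsilon<\sqrt k$ with probability tending to one. Insert this formula in (23), together with

$$1-\bar q^2=\frac{\sin\theta\,\sin2\bar mt}{\sin^2\bar ms'}.$$

Since $I_{t_1}=0$ and $s'/s\to1$, the result is eight times (4). That is, $L_{t_1}=8\sigma_{12}^2+o(1)$ on $\Omega_k$.

After $t_1$ we use (22), and its consequence for $L^2$. Conditionally on time $t_1$, the mean of $|L_\tau-L_{t_1}|$ is at most $Ck^{-1/4}L_{t_1}$. The mean of $\lambda_s|\zeta_s|^2\mathbf 1_{\tau=s}$ is at most $C(k^{-1/4}+k/k_{t_1})L_{t_1}$. The probability that $L$ reaches $\sqrt k$ is at most $Ck^{-1/2}L_{t_1}$. This proves (c). ∎

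Part (a) lets us modify the wire shortly before its end. Write $R=\rho r$. For fixed $\ell>k$, let $t_0$ be the time at which the characteristic of scale $k$ has $\rho\tan(\theta/2)=\ell$. Since $t_0/s\to1$, the preceding estimates apply also to the wire of length $t_0$. The next lemma shows that closing all but $n$ channels at $t_0$ makes the remaining evolution additive.

**Lemma 3.** *Suppose that there is no perturbation on $[t_0,s]$. Start finitely many solutions at $t_0$ from $R=\mathsf u(R_v'\oplus\rho)$. Here $\mathsf u\in\mathsf U_N$ and $R_v'\in\mathsf V_n$ are known at time $t_0$, $n$ is fixed, and the $R_v'$ are tight. At time $s$ these solutions equal*

$$\mathsf u'\big((R_v'+\sqrt\varsigma\,G+o(1))\oplus\rho\big),\qquad \varsigma=2(\ell-k)/\pi.$$

*The map $\mathsf u'\in\mathsf U_N$ does not depend on $v$, and $G$ is a standard Gaussian independent of the past.*

*Proof.* By invariance of the noise we may take $\mathsf u=1$. The transfer matrix $M$ of $[t_0,t]$ acts by $r\mapsto(M_{21}+M_{22}r)(M_{11}+M_{12}r)^{-1}$. Let $r'$ be the image of $0\oplus1$, and let $\iota:\mathbb C^n\to\mathbb C^N$ be the inclusion. Put

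$$\mathsf t=\iota^*\big(M_{11}+M_{12}(0\oplus1)\big)^{-1},\qquad \mathsf t'=(M_{22}-r'M_{12})\iota,\qquad y=\mathsf tM_{12}\iota.$$

The image of $X\oplus1$ is $r'+\mathsf t'X(1+yX)^{-1}\mathsf t$. Current conservation, $M^*\Lambda M=\Lambda$, says that $\begin{pmatrix}r'&\mathsf t'\\\mathsf t&-y\end{pmatrix}$ is unitary. Hence there are isometries $U$ and $V^*$ with

$$\mathsf t'=U(1-y^*y)^{1/2},\qquad \mathsf t=(1-yy^*)^{1/2}V,$$

and $r'$ is $Uy^*V$ plus a unitary map between the orthogonal complements. For $\beta\ne2$, time reversal gives $V=U^\#$. Up to a rotation independent of $X$, the image of $X\oplus1$ is therefore $(X+y^*+\text{cubic terms})\oplus1$.

By (1), $dy=\mathsf t\,dB^*\mathsf t'$. There is no Itô correction, because only $dB^*$ appears. By Lévy's theorem $\int U^*dB\,V^*$ is a Brownian motion in $\mathsf V_n$. Finally $\rho^2(s-t_0)/N\to\varsigma$, so $\rho y^*=\sqrt\varsigma\,G+o(1)$. ∎

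**Lemma 4.** *For each fixed $v$, the sequence $(x_j(v))_j$ converges in law to $(\mathbf x_j)_j$.*

*Proof.* We may take $A=0$. Fix $\eta$. Choose $j_0$ and $k$ so that the exceptional probabilities in (8), (13) and Lemma 1 are below $\eta$. Then take $\ell$, $n'$ and $n$ successively large. Let $\tilde x$ be an independent Gaussian spectrum of size $n$.

At time $t_0$ keep the singular vectors of $R$, and keep the singular values with $j_0<j\le n'$. Replace the others by $\tilde x_j$ if $j\le n$, and by $\rho$ if $j>n$. Call the first $n$ new values $x_j'$. With probability $1-O(\eta)$ we have $|x_j'/\tilde x_j-1|\le3\eta$ for all $j\le n$.

Both matrices $Q$ are direct sums of plane reflections, with angles $\arctan(x_j/\ell)$ for the respective singular values. Comparing each with the fully closed value for $j>n'$, we get from (8) and (13)

$$D+|\zeta|\le C_\eta\big(j_0^3/\ell^2+\ell^2/n'\big).$$

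By Lemmas 2(a) and 3, the low levels of the wire are close to the singular values of $x'+\sqrt\varsigma\,G$.

The distinct singular values of a Brownian motion in $\mathsf V_n$ never collide or reach zero. They have additive noise, and drift proportional to

$$\frac1{x_i}+\beta\sum_{j\ne i}\frac{2x_i}{x_i^2-x_j^2}.$$

This drift increases with each $x_j$, $j\ne i$, so the evolution preserves coordinatewise order. The singular values of $x'+\sqrt\varsigma\,G$ therefore lie stochastically between those of $(1\pm3\eta)\tilde x+\sqrt\varsigma\,G$. The latter are distributed as $\tilde x$ times $1\pm3\eta+O(\ell/n)$. Let $\eta\to0$. ∎

We next construct the limit of the whole family. Until the last step of the proof we assume that $A$ vanishes outside $[\epsilon s,(1-\epsilon)s]$. The parameter $v$ runs over a finite symmetric set containing $0$ and $1$.

Rotate all the $R_v$ by one element of $\mathsf U_N$, chosen uniformly among those that bring $R_0$ to the form $x=\operatorname{diag}(x_j)$. Let $Q_v^k$ be the reflection in $\{(kf,R_vf)\}$, and put

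$$K_v=R_v^{-1}-\rho^{-1},\qquad |\!|\!|Y|\!|\!|=\|Y\|_2+\rho^{-1}|\operatorname{tr}Y|.$$

By Lemma 2(c), for large $k$ the points $Q_v^k$ have nearly the mutual distances of points on a straight line. In a Hilbert space this makes them nearly affine in $v$. The identity $\{Q_0,Q_v-Q_0\}=-(Q_v-Q_0)^2$, added for $v$ and $-v$, gives

$$\|Q_v^k-Q_0^k\|^2\le2\,\|Q_v^k+Q_{-v}^k-2Q_0^k\|_2.\tag{24}$$

Thus $Q_v^k-Q_0^k$ is small in operator norm.

**Lemma 5.** *At time $s$, and also at time $t_0$, $|\!|\!|K_v-[K_v]_n|\!|\!|\to0$ in probability as $N\to\infty$ and then $n\to\infty$. Here the corner is extended by zero.*

*Proof.* For $v=0$ this follows from (13). In general write $R_v^{-1}=K_v'+K_v''$, where

$$K_v''=(1+k^2/\rho^2)\,(Q_v^k)_{12}/2k.$$

Then $\|K_v''-K_0''\|_2\le\sqrt D/k$. The block $(Q_0^k)_{21}$ differs from the scalar $\sin\theta\simeq2k/\rho$ by $O(\sqrt k)$ in Hilbert–Schmidt norm. So (19) gives

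$$\rho^{-1}|\operatorname{tr}(K_v''-K_0'')|\le Ck^{-2}(\sqrt{kL}+L).$$

By Lemma 2(c), both quantities are small for large $k$.

The matrix $K_v'$ has the singular vectors of $R_v^{-1}$. Its singular values are

$$\frac{k^2(1-x_j(v)^2/\rho^2)}{x_j(v)\,(k^2+x_j(v)^2)}.$$

By (13) and Lemma 4, its trace norm is tight for fixed $k$. Its terms beyond the $j$th have Hilbert–Schmidt norm $O(j^{-1/2})$, uniformly in $k$.

Let $f$ be one of the first $j$ left or right singular vectors. Comparing the diagonal blocks of $Q_v^k$ and $Q_0^k$ shows that the squared norm of $f$ on the coordinates with $x_i>k$ is at most $2x_j(v)^2/k^2+\|Q_v^k-Q_0^k\|$. This is small by (24). Take $j$, $k$ and $n$ successively large. ∎

By Lemmas 4 and 5, the family $(K_v)$ is tight in the Hilbert–Schmidt operators on $l^2(\mathbb N)$. Fix a limit point, again written $(K_v)$. Its singular values are the limits of the $1/x_j(v)$, and $K_0=x^{-1}$ with $x$ distributed as $\mathbf x$.

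Now $Q_v^k$ is the reflection in $\{(kK_vf,f)\}$, and Hilbert–Schmidt distances between these reflections pass to the limit. By Lemma 2(c) and the Borel–Cantelli lemma, almost surely for all large dyadic $k$,

$$\big|\,\|Q_v^k-Q_{v'}^k\|_2^2-8\sigma^2(v-v')^2\big|\le k^{-1/8}.\tag{25}$$

The effective perturbation of the first $p$ levels is

$$\Xi_p(v)=[K_v]_p^{-1}-[x]_p.\tag{26}$$

If the inverse does not exist, we understand $\Xi_p(v)$ as its graph $\{([K_v]_pf,\ f-[x]_p[K_v]_pf)\}$. This subspace depends continuously on $(x,K_v)$.

**Lemma 6.** *The law of $(x,(\Xi_p(v))_v)$ is unchanged when one element of $\mathsf U_p$ is applied to all the $\Xi_p(v)$.*

*Proof.* Return to finite $N$, and take $k$, $\ell$ and $n$ successively large. At time $t_0$ put $R_v'=([K_v]_n+\eta)^{-1}$. Here $\eta>0$ is arbitrarily small, and is chosen so that these matrices converge in law along a subsequence.

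For two matrices with $\|K_1\|_2,\|K_2\|_2\le C_1$, we have at time $t_0$

$$D+|\zeta|^2\le C(\ell,C_1)\,|\!|\!|K_1-K_2|\!|\!|^2.$$

Indeed, each block of $\Delta$ is a sum of products with one factor $K_1-K_2$ or its adjoint. The other factors are bounded scalars plus matrices of bounded Hilbert–Schmidt norm. In $\operatorname{tr}\Lambda\Delta$ and in $\operatorname{tr}\Lambda\mathcal C=\operatorname{tr}[Q_1,\Lambda]\Delta$, the product of the scalar parts carries a factor $1/\rho$. By Lemma 5, the value of $L$ between $R_v$ and $R_v'\oplus\rho$ is therefore as small as we please.

Next multiply $R_v'$ by $1+\delta$, with $0\le\delta\le\ell^{-3/4}$. The singular vectors do not change, and (13) gives $D\le C\delta^2\ell$ and $|\zeta|\le C\delta\ell$ for this step. Hence $L\le C\ell^{-1/2}$. The two steps can be combined, because

$$[Q_1,Q_3]=[Q_1,Q_2]+[Q_2,Q_3]-[Q_1-Q_2,\,Q_2-Q_3].$$

We apply Lemmas 2(a) and 3, and recover inverses from $kR^{-1}=Q_{12}(1+Q_{22})^{-1}$. Up to a common rotation, the $K_v$ are then close in operator norm to the inverses of

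$$X_v=(1+\delta)R_v'+\sqrt\varsigma\,G.$$

This holds with probability close to one, uniformly in $\delta$. The spectrum $x$ has no accidental degeneracy, so the leading singular vectors are close as well, up to the uniformly chosen gauge. It therefore suffices to prove approximate invariance for $(X_v)$, for one value of $\delta$.

Let $X_<$ be the part of $X_0$ belonging to its $p$ smallest singular values, and let $\mathcal N=\|X_<\|_2^2$. Condition on the $R_v'$, on $X_0-X_<$, and on the singular values. Then $X_<$ ranges over an orbit of $\mathsf U_p$. Its density with respect to the uniform measure is proportional to

$$\exp(c\operatorname{Re}\operatorname{tr}R_0'^*X_<),\qquad 0<c\le4/\varsigma.$$

The uniform mean of $X_<$ is zero, so the normalizing constant is at least one. The relative entropy $\mathcal H$ of the conditional law is thus at most the conditional mean of $c\operatorname{Re}\operatorname{tr}R_0'^*X_<$. First-order perturbation theory gives $\partial_\delta\mathcal N=2\operatorname{Re}\operatorname{tr}R_0'^*X_<$. Hence, conditionally on the $R_v'$,

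$$\mathbb E\,[e^{-\mathcal N}\mathcal H]\le-\frac2\varsigma\,\partial_\delta\,\mathbb E\,e^{-\mathcal N}.$$

Integrate over $\delta$ and average over the $R_v'$. For some $\delta\le\ell^{-3/4}$ we obtain $\mathbb E[e^{-\mathcal N}\mathcal H]\le C\ell^{-1/4}$.

The variable $\mathcal N$ is close to $\sum_{j\le p}x_j^2$, which is tight. By Pinsker's inequality, $X_<$ is close in total variation to being uniform on its orbit. The matrices $X_v-X_0$ are fixed by the conditioning. In the singular basis of $X_0$ they are therefore rotated by a common, nearly uniform element of $\mathsf U_p$, and so are the matrices (26). ∎

For $Y\in\mathsf V_n$ write $|Y|=\|Y\|_2/\sqrt{n(n+\varkappa)}$. The group $\mathsf U_p$ acts irreducibly on $\mathsf V_p$. By Schur's lemma, a random $Y\in\mathsf V_p$ with invariant law satisfies

$$\mathbb E\,|[Y]_n|^2=\mathbb E\,|Y|^2,\qquad n\le p.\tag{27}$$

This turns Hilbert–Schmidt estimates into estimates on individual entries.

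**Lemma 7.** *There are a constant $c>0$ and an infinite standard Gaussian array $Z$, independent of $x$, such that almost surely*

$$\big|\Xi_p(v)-\tfrac2\pi\sigma v[Z]_p\big|\le p^{-c}$$

*for all large dyadic $p$. The invariance of Lemma 6 holds jointly with $[Z]_p$.*

*Proof.* Put $\alpha=\arctan(x/k)$. By (24) and (25), for large dyadic $k$ the subspace of $Q_v^k$ has the form

$$\{(\cos\alpha\,\xi-\sin\alpha\,\Theta_v\xi,\ \sin\alpha\,\xi+\cos\alpha\,\Theta_v\xi)\}.$$

In the coordinates rotated by $\alpha$, the difference $Q_v^k-Q_0^k$ has off-diagonal blocks $2\Theta_v$ and $2\Theta_v^*$, up to an error $O(\|\Theta_v\|\|\Theta_v\|_2)$ in Hilbert–Schmidt norm. Hence, with $c=1/32$,

$$\|\Theta_v\|+\|\Theta_v-v\Theta_1\|_2+\big|\,\|\Theta_1\|_2^2-\sigma^2\big|\le Ck^{-c}.\tag{28}$$

For a finite matrix $R=x+\Phi$ put $\mathcal T_p=\Phi(1+x^{-1}\mathbf 1_{>p}\Phi)^{-1}$, where $\mathbf 1_{>p}$ projects on the indices above $p$. This matrix is equivariant under $\mathsf U_p$, and its corner is $\Xi_p$. The definition of $\Theta$ gives $\Theta^{-1}=k\sec\alpha\,\Phi^{-1}\sec\alpha+\tan\alpha$ for generic $\Phi$. Therefore

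$$k^{-1}\cos\alpha\ \mathcal T_p\cos\alpha=(1-\Theta\mathcal G)^{-1}\Theta,\qquad \mathcal G=\mathbf 1_{\le p}\tan\alpha-\mathbf 1_{>p}\cot\alpha.\tag{29}$$

Take $p=yk$, with $y\ge1$ a fixed power of two. Since $x_j/j\to1$, we have $\|\mathcal G\|\le2y$ for large $k$. The right side of (29) then makes sense for $K_v$, and equals $\Theta_v+O_y(k^{-c})$ in Hilbert–Schmidt norm.

Approximating $K_v$ by finite invertible matrices shows that $[K_v]_p$ is invertible, and that the array $\mathcal T_p(v)$ defined by (29) has corner $\Xi_p(v)$. This array is the limit, as $n\to\infty$, of those built from $\Phi=\Xi_n(v)$. So it does not depend on $k$, and its law jointly with $x$ is $\mathsf U_p$-invariant.

Taking $y=1,2$ and using (28), we get for all large dyadic $p$

$$|\Xi_p|\le C,\qquad p^{-1}\|\Xi_p\|+|\Xi_p(v)-v\Xi_p(1)|+\big|[\Xi_{2p}]_p-\Xi_p\big|\le Cp^{-c}.\tag{30}$$

Apply (27) to $[\Xi_{2p}]_p-\Xi_p$, set equal to zero when it is undefined or violates this bound. Summing over dyadic $p$ shows that $\Xi_p(v)$ converges entrywise to an array $\Xi_\infty(v)$. By Borel–Cantelli, $|\Xi_p-[\Xi_\infty]_p|\le p^{-c/2}$ for large $p$. The same argument gives $\Xi_\infty(v)=v\,\Xi_\infty(1)$.

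Given $x$ and its own singular values, $\Xi_p(1)$ is a Haar rotation of a diagonal matrix. A fixed number of rows of a Haar unitary can be written as $p^{-1/2}$ times independent Gaussian rows, multiplied by a matrix that tends to the identity. A fixed corner of $\Xi_p(1)$ is thus asymptotically a sum of independent centered terms, one for each singular value or Kramers pair. Lindeberg's condition holds because $\|\Xi_p\|/p\to0$. It follows that $\Xi_\infty(1)=\hat\sigma Z$, where $\hat\sigma\ge0$ may be random and $Z$ is standard Gaussian and independent of $(x,\hat\sigma)$.

It remains to identify $\hat\sigma$. For $v=1$, the squared Hilbert–Schmidt norm of (29) tends to $\sigma^2$ as $k\to\infty$. The corner of size $p=yk$ contributes

$$\hat\sigma^2\sum_{i,j\le p}\frac{k^2|Z_{ij}|^2}{(k^2+x_i^2)(k^2+x_j^2)}+o(1)\ \longrightarrow\ \hat\sigma^2\arctan^2y.$$

For the other entries we compare with (29) at scale $p$, whose norm is bounded. When $i,j>p$, the weight of $|(\mathcal T_p)_{ij}|^2$ at scale $k$ is $O(y^{-2})$ times its weight at scale $p$. When $i>p\ge j$, the ratio of weights is $O(k^2/(k^2+x_j^2))$. Averaging over $\mathsf U_p$ replaces this by its mean over $j\le p$, which is $O(1/y)$. The case $j>p\ge i$ is the same. Letting $y\to\infty$ gives $\hat\sigma=2\sigma/\pi$. ∎

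The last lemma shows that an invariant error of this size has no effect on the low levels.

**Lemma 8.** *Fix $0<c\le1/4$, $c'>0$ and $u\in\mathbb R$. Let $x\in\mathsf V_p$ be diagonal with $x_j\ge c'j$. Let $(Z,\mathcal E)$ have a $\mathsf U_p$-invariant law, with $Z$ standard Gaussian and $|\mathcal E|\le p^{-c}$. For large dyadic $n\le p$, let $\Sigma_n$ and $\Sigma_n'$ be the Schur complements of $x+uZ+\mathcal E$ and $x+uZ$ on the first $n$ coordinates. There is an event $\mathcal A$ of probability at least $1-Cn^{-c}$ such that*

$$|\Sigma_n-[x+uZ]_n|\le n^{-c/2}\ \text{ on }\mathcal A,\qquad \mathbb E\big[|\Sigma_n-\Sigma_n'|^2;\mathcal A\big]\le Cp^{-2c}.$$

*Proof.* We take Schur complements successively, from size $2j$ to size $j$. If $p$ is not dyadic, the first step is shorter and obeys the same bounds. Write $\Sigma_j=[x+uZ]_j+\mathcal E_j$, and define $\mathcal E_j'$ likewise. Call level $j$ good if $\|[Z]_j\|\le C\sqrt j$ and $|\mathcal E_j|,|\mathcal E_j'|\le j^{-c/2}$.

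With $\Phi=u[Z]_{2j}+\mathcal E_{2j}$ in block form,

$$\mathcal E_j=[\mathcal E_{2j}]_j-\Phi_{12}(x_{22}+\Phi_{22})^{-1}\Phi_{21}.$$

If level $2j$ is good, then $\|\Phi\|\le Cj^{1-c/2}$, and the inverse has norm $O(1/j)$. Hence

$$\big|\mathcal E_j-[\mathcal E_{2j}]_j\big|\le Cj^{-1/2}+Cj^{-c/2}|\mathcal E_{2j}|,$$

$$\big|(\mathcal E_j-\mathcal E_j')-[\mathcal E_{2j}-\mathcal E_{2j}']_j\big|\le Cj^{-c/2}|\mathcal E_{2j}-\mathcal E_{2j}'|.$$

The event that all levels above $j$ are good is invariant under $\mathsf U_{2j}$, so (27) applies on it. Let $d_j$ be the root mean square of $|\mathcal E_j|$ times the indicator of this event. Then

$$d_j\le(1+Cj^{-c/2})\,d_{2j}+Cj^{-1/2},$$

which gives $d_j\le Cj^{-c}$. The same holds for $\mathcal E_j'$. By Chebyshev's inequality and the Gaussian norm bound, $j$ is the first bad level with probability $O(j^{-c})$. The difference $\mathcal E_j-\mathcal E_j'$ satisfies the same recursion without the last term, so its root mean square remains $O(p^{-c})$. ∎

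We can now complete the proof of the Theorem. Put $u=2\sigma v/\pi$. Apply Lemma 8, conditionally on $x$, to the error in Lemma 7, set equal to zero when it exceeds its bound. Letting $p\to\infty$ and then $n\to\infty$ gives

$$K_v=\lim_{p\to\infty}[x+uZ]_p^{-1},\tag{31}$$

entrywise and in probability, along dyadic $p$.

In the singular basis of $G$, the pencil (6) at parameter $\sigma v$ is $\tilde x+uZ$. By (8) and Lemma 8 with $\mathcal E=0$, its Schur complement at level $p$ is $[\tilde x+uZ]_p$ plus an invariant error. This error is at most $p^{-1/8}$ with high probability. A second use of Lemma 8 removes it as $p\to\infty$, uniformly in the size of the pencil. Since $\tilde x$ converges in law to $x$, the inverses of the pencil converge entrywise in law to (31), jointly in $v$.

Singular values are lower semicontinuous under entrywise convergence. In any joint limit, the $j$th singular value of the inverse pencil is therefore at least that of $K_v$. Both have the law of $1/\mathbf x_j$, the second by Lemma 4, so they are equal almost surely.

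Thus the singular values of (6) converge, and every limit point of the wire has the same limiting law. Every $\sigma>0$ is attained, for instance with $s=1$ and $\phi$ constant on the middle half of the wire. This proves the existence of $\mathbf x(v)$, and proves the Theorem for perturbations that vanish near the ends. By Lemma 2(c), $\mathbf x(v)$ is continuous in probability.

For a general admissible $A$, remove the perturbation from the last $\epsilon s$ of the wire by Lemma 2(b). Then remove it from the first $\epsilon s$ by applying the same lemma to the reversed wire. Taking $k$ large and then $\epsilon$ small, we see that each $x_j(v)$ changes arbitrarily little in probability. By (2), the value of (4) changes by $O(\epsilon)$. Passing to subsequences and letting $\epsilon\to0$ finishes the proof. ∎

The Corollary follows quickly. Up to factors $1+O(1/n)$, two values of the pencil (6) are two positions of a stationary matrix Ornstein–Uhlenbeck process. The singular values of this process perform the Laguerre Brownian motion of Ref. 3. For $\beta=2$ its hard-edge limit is the determinantal process with the extended Bessel kernel, whose connected two-point function is (7) [3,15]. The exponent is fixed by the decay factor $e^{-j\sigma^2(v-v')^2/n}$ of the $j$th Laguerre mode, at $j=ny^2$. Convergence in law gives convergence of covariances by the moment bound of Lemma 1. ∎

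To summarize, under an admissible perturbation the open channels of an isotropic metallic wire move like the smallest singular values of a Gaussian pencil. At two parameter values this reproduces the Brownian motion model of Ref. 3, and the pencil also gives the joint law at any finite number of values. The spatial form of the perturbation survives only in the number (4). We have not treated perturbations that backscatter or change the symmetry class, nor the conductance autocorrelation function, which varies on a parameter scale larger by a factor $\sqrt g$.
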